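# A Short Convergence Proof for Implicit Subgraph Neural Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong, Zhu, Vu and Adhikari (2025) train an implicit subgraph neural network by a penalty method with an inner fixed-point loop. Their convergence proof uses a Polyak–Łojasiewicz (PL) inequality, a bound on the distance to the fixed point, and a smoothness lemma for value functions, and it is completed by reference to Shen and Chen (2023). We give a short, self-contained proof that uses none of these. The squared gradient error is at most a small multiple of the objective itself, so a single scalar recursion gives the result. The bound improves from $18A_\gamma(z^1)/\eta+10l_F^2L_g^2$ to $6A_\gamma(z^1)/\eta$, larger steps are allowed, and the loss need not be Lipschitz. The printed theorem omits a square and a reciprocal. We restore both and show that it is false without them.

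## 1. Introduction

An implicit graph model defines its embeddings as the fixed point of a contraction. The Implicit Subgraph Neural Network (`ISNN`) of (Zhong et al., 2025) is trained by penalizing the fixed-point residual and taking projected gradient steps. The main theoretical result of that paper, Theorem 3.8, bounds the accumulated stationarity error independently of the number of steps.

The published proof treats training as a general bilevel problem with a PL lower level. It bounds the gradient error by the distance to the fixed point, that distance by the residual, the residual by a partial gradient, and the partial gradient by the next step and the Lipschitz constant of the loss. It also imports a smoothness lemma from (Nouiehed et al., 2019). The passage from the computed step to the exact step is left to (Shen & Chen, 2023).

**Present work.** The lower-level objective of `ISNN` is a squared residual $g$, and this permits a more direct argument. Each inner iteration multiplies $g$ by at most $\mu<1$. Since $g$ is smooth and nonnegative, it controls its own squared gradient. Since $\gamma g$ is a summand of the penalized objective $A_\gamma$, the error is controlled by $A_\gamma$. With $G$ the gradient mapping and $K_t$ the number of inner iterations, this gives

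$$A_\gamma(z^{t+1})+\tfrac{\eta}{2}\|G(z^t)\|^2\le\big(1+\gamma L_g\eta\,\mu^{K_t}\big)A_\gamma(z^t).$$

The factors on the right have a bounded product, and the theorem follows.

This paper contributes the following:

- We give a **short proof of the convergence theorem** for the unchanged algorithm (Theorem 3.5, Appendix A). Its only outside inputs are the two textbook inequalities (1) and (2).
- We obtain a **stronger bound under weaker hypotheses**. We also give an inner-loop schedule whose constants do not involve the penalty parameter (Proposition 3.6).
- We show by **counterexamples** that our corrections to the printed statement are necessary (Section 4).

## 2. Related Work

**Penalty-Based Bilevel Optimization:** The closest work is the proof in (Zhong et al., 2025) and the analysis of V-PBGD in (Shen & Chen, 2023) that it adapts. We know of no other proof of the `ISNN` theorem. (Jiang et al., 2025) obtain faster rates for different algorithms, which alternate between the two levels or drop the value function under a flatness condition.

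**Inexact Projected Gradients:** (Ghadimi et al., 2016) bound the squared gradient mapping of nonconvex projected gradient methods. Comparing an inexact step with the exact one inside the descent inequality is a known device (Reddi et al., 2016; Li & Li, 2018). Lemma A.1 is a version of it, which we prove in full.

**Errors Bounded by Function Values:** The inequality $\|\nabla h\|^2\le 2Lh$ for nonnegative smooth $h$ is classical. (Lei et al., 2020) and (Khaled & Richtárik, 2020) use it to remove bounded-gradient assumptions from the analysis of SGD. The resulting recursion is of the type studied by (Robbins & Siegmund, 1971). We borrow this technique. Our contribution is to observe that it applies to the inner-loop error of `ISNN`, where it replaces the bilevel analysis.

## 3. Methodology

### 3.1. Preliminaries

**Notation:** We write $z=(x,Z)$, where $x\in\mathcal X$ collects the parameters and $Z\in\mathbb R^{m\times d}$ the embeddings. Norms are Euclidean or Frobenius. The operator $\mathrm{Proj}$ projects onto $\mathcal Z=\mathcal X\times\mathbb R^{m\times d}$.

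**Basic Inequalities:** A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. In that case

$$h(y)\le h(z)+\langle\nabla h(z),y-z\rangle+\tfrac L2\|y-z\|^2. \tag{1}$$

If $\mathcal Z$ is closed and convex, then

$$\langle u-\mathrm{Proj}(u),\,y-\mathrm{Proj}(u)\rangle\le0\qquad\text{for all }u\text{ and all }y\in\mathcal Z. \tag{2}$$

If $h\ge0$, taking $y=z-\nabla h(z)/L$ in (1) gives

$$\|\nabla h(z)\|^2\le 2L\,h(z). \tag{3}$$

### 3.2. Formulation and Optimization

Let $F(x,Z)$ be the classification loss and $f(x,Z)$ the implicit layer. For $\gamma>0$, set

$$g(x,Z)=\tfrac12\|Z-f(x,Z)\|^2,\qquad A_\gamma(x,Z)=F(x,Z)+\gamma\Big(g(x,Z)-\inf_{Z'}g(x,Z')\Big).$$

**Algorithm 1** `ISNN` training (Zhong et al., 2025)

1. Start from $z^1=(x^1,Z^1)\in\mathcal Z$. The original algorithm takes $Z^1=0$.
2. For $t=1,\dots,T$, obtain $\hat Z^t$ by applying $f(x^t,\cdot)$ to $Z^t$ a total of $K_t$ times, and set

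$$\delta_t=\gamma\big(\nabla_xg(x^t,\hat Z^t),\,0\big),\qquad z^{t+1}=\mathrm{Proj}\Big(z^t-\eta\big(\nabla F(z^t)+\gamma\nabla g(z^t)-\delta_t\big)\Big).$$

### 3.3. Convergence Analysis

**Definition 3.1.** For $s>0$, the gradient mapping is $G_s(z)=\frac1s\big(z-\mathrm{Proj}(z-s\nabla A_\gamma(z))\big)$. It vanishes exactly at the stationary points of $A_\gamma$ on $\mathcal Z$.

**Assumption 3.2.** The loss $F$ is nonnegative and $L_F$-smooth, and $g$ is $L_g$-smooth, jointly in all variables, with $L_F,L_g>0$.

**Assumption 3.3.** The set $\mathcal X$ is nonempty, closed and convex. There is $\mu\in(0,1)$ such that $\|f(x,Z)-f(x,Z')\|^2\le\mu\|Z-Z'\|^2$ for all $x\in\mathcal X$ and all $Z,Z'$.

These are Assumptions 3.4 and 3.5 of (Zhong et al., 2025), without the requirement that $F$ be $l_F$-Lipschitz. We have written out two conditions that are tacit there. Convexity of $\mathcal X$ is used in their Equation (14). Nonnegativity holds for their cross-entropy loss, and without it one could make their bound negative by subtracting a constant from $F$.

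**Remark 3.4.** For $x\in\mathcal X$, contractivity gives

$$g(x,f(x,Z))=\tfrac12\|f(x,Z)-f(x,f(x,Z))\|^2\le\mu\,g(x,Z). \tag{4}$$

Iterating (4) shows that $\inf_Z g(x,Z)=0$. Hence $A_\gamma=F+\gamma g$, which is nonnegative and $(L_F+\gamma L_g)$-smooth. Algorithm 1 is therefore projected gradient descent on $A_\gamma$ with gradient error $-\delta_t$.

**The Statement to Be Proved:** Put $\Lambda=L_F+\gamma\big(2L_g+\frac{L_g^2}{2(1-\mu)}\big)$. Theorem 3.8 of (Zhong et al., 2025) takes $\gamma=\Omega(\epsilon^{-1/2})$ and $K_t=\Omega\big(\log\frac{\sqrt m\,\eta t}{1-\mu}\big)$. In corrected form, it asserts that for $0<\eta\le1/\Lambda$,

$$\sum_{t=1}^T\|G_s(z^t)\|^2\le\frac{18A_\gamma(z^1)}{\eta}+10\,l_F^2L_g^2. \tag{5}$$

The printed version has no square on the norm and has $\eta\le\Lambda$. Either misprint makes it false (Sections 4.1 and 4.2), and the published proof itself uses squared norms and a reciprocal step bound. The printed quantity $\|\bar z^{t+1}-z^t\|$ equals $\|G_1(z^t)\|$, while the customary measure is $\|G_\eta(z^t)\|$. We treat both.

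**Theorem 3.5.** *Let Assumptions 3.2 and 3.3 hold. Run Algorithm 1 with any $\gamma>0$, any $0<\eta\le 1/(L_F+\gamma L_g)$, and*

$$K_t\ge 2\log_{1/\mu}(1+\gamma L_g\,\eta t). \tag{6}$$

*Then for every $s\ge\eta$ and every $T\ge1$,*

$$\sum_{t=1}^T\|G_s(z^t)\|^2\le\frac{6A_\gamma(z^1)}{\eta}.$$

The proof is in Appendix A. The step range contains $(0,1/\Lambda]$, and the bound implies (5). The choice $s=\eta$ is always allowed. The choice $s=1$ is allowed once $\gamma\ge1/L_g$, which covers the regime $\gamma=\Omega(\epsilon^{-1/2})$.

Schedule (6) has the stated order $\log(\eta t)$. Since $\gamma L_g\eta\le1$, the choice $K_t=\lceil2\log_{1/\mu}(1+t)\rceil$ always satisfies it. The constant hidden in $\Omega(\cdot)$ must depend on the scale of the objective (Section 4.3), and (6) measures that scale by $\gamma L_g$. If one wants constants that do not involve $\gamma$, a short supplement (Appendix B) measures it by $L_F$ instead.

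**Proposition 3.6.** *Theorem 3.5 holds with $7$ in place of $6$ if (6) is replaced by*

$$K_t\ge2\log_{1/\mu}\frac{4\sqrt{L_g}\,(1+L_F\,\eta t)}{1-\mu}. \tag{7}$$

**Remark 3.7.** The theorem gives $G_\eta(z^t)\to0$, so by continuity every limit point of the iterates is stationary for $A_\gamma$. With $\gamma=\Theta(\epsilon^{-1/2})$ and the largest allowed step, some iterate has $\|G_\eta\|^2\le\epsilon$ within $O(A_\gamma(z^1)\,\epsilon^{-3/2})$ steps, each with logarithmically many inner iterations. This is the $\tilde O(\epsilon^{-3/2})$ complexity of (Zhong et al., 2025), who count $A_\gamma(z^1)$ as a constant.

## 4. Counterexamples

In each example $x$ and $Z$ are scalars, $\mathcal X=\mathbb R$ and $Z^1=0$. Thus $G_s=\nabla A_\gamma$ for every $s$. All assumptions of (Zhong et al., 2025) hold. The proofs in the appendices do not use this section.

### 4.1. The Square

Let $f\equiv0$ and $F=\log(1+e^{-x})$. For any $\eta$, $\gamma$ and $K_t$, we have $Z^t=0$ and $x^{t+1}=x^t+\eta/(1+e^{x^t})$. This sequence increases and cannot have a finite limit. Hence

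$$\sum_{t=1}^T\|G_s(z^t)\|=(x^{T+1}-x^1)/\eta\longrightarrow\infty,$$

so the unsquared sum has no bound independent of $T$.

### 4.2. The Reciprocal

Let $f\equiv1$, $F\equiv0$, $L_g=1$, $\gamma\ge1$ and $\eta=2/\gamma\le\Lambda$. Then $Z^{t+1}=2-Z^t$ and $\|G_s(z^t)\|=\gamma$ for all $t$. So the printed step range is too large even for the squared sum.

### 4.3. The Hidden Constant

Consider a schedule $K_t=\max\{K_0,\lceil C_1\log(C_2\eta t)\rceil\}$, where the integer $K_0\ge0$ and the constants $C_1,C_2>0$ depend only on $m,\mu,L_g$. The explicit choice in the appendix of (Zhong et al., 2025) has this form. We show that no such schedule guarantees (5).

Let $f=(x+Z)/2$, $w=Z-x$, $F=\log(1+e^{-w})$, $\gamma=1$ and $\eta=1/\Lambda$. Then $A_\gamma=a(w):=\log(1+e^{-w})+w^2/8$. The function $a$ is strongly convex, and its minimizer $w^*$ is nonzero because $a'(0)=-1/2$. With $K_0$ inner iterations at every step,

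$$w^{t+1}-w^t=-2\eta\,a'(w^t)+\eta\,2^{-K_0}w^t/4 .$$

If $a'(w^t)\to0$, then $w^t\to w^*$, so the left side tends to zero and the right side does not. Hence $\sum_t\|G_s(z^t)\|^2=\infty$, and (5) fails for this run at some finite $T$.

Now replace $(F,\gamma,\eta)$ by $(cF,c\gamma,\eta/c)$. This preserves the run and the step condition, and it multiplies both sides of (5) by $c^2$. For large $c$, the given schedule equals $K_0$ for all $t\le T$. So (5) fails for that schedule as well.

## 5. Conclusion

The convergence theorem for `ISNN` training follows from one descent inequality, because the inner-loop error is bounded by a summable multiple of the objective. The proof of Theorem 3.5 needs no PL inequality, no distance to the fixed point, no value-function calculus and no Lipschitz bound on the loss. It uses contractivity only through (4), so it applies to any inner solver that reduces the residual by a fixed factor.

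## A. Proof of Theorem 3.5

Write $A=A_\gamma$. By Remark 3.4 and the step condition, $A$ is $(1/\eta)$-smooth. We begin with the effect of one perturbed step.

**Lemma A.1.** *Let $z\in\mathcal Z$, $s\ge\eta$, and $z^+=\mathrm{Proj}\big(z-\eta(\nabla A(z)-\delta)\big)$ for an arbitrary vector $\delta$. Then*

$$A(z^+)\le A(z)-\tfrac\eta2\|G_s(z)\|^2+\tfrac\eta2\|\delta\|^2 .$$

*Proof.* Put $p=\nabla A(z)$, $G=G_s(z)$ and $v=z-\eta p$. Completing the square in (1) gives

$$A(z^+)\le A(z)+\tfrac1{2\eta}\|z^+-v\|^2-\tfrac\eta2\|p\|^2. \tag{8}$$

The point $y=z-\eta G$ lies on the segment from $z$ to $z-sG=\mathrm{Proj}(z-sp)$, so $y\in\mathcal Z$. Let $w=y-z^+$. Inequality (2) with $u=v+\eta\delta$ says that $\langle z^+-v,w\rangle\ge\eta\langle\delta,w\rangle$. Therefore

$$\|y-v\|^2\ge\|z^+-v\|^2+2\eta\langle\delta,w\rangle+\|w\|^2\ge\|z^+-v\|^2-\eta^2\|\delta\|^2 .$$

Inequality (2) with $u=z-sp$, tested at $z$, says that $\langle p,G\rangle\ge\|G\|^2$. Therefore

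$$\|y-v\|^2=\eta^2\|p-G\|^2\le\eta^2\big(\|p\|^2-\|G\|^2\big).$$

Together these give $\|z^+-v\|^2\le\eta^2(\|p\|^2-\|G\|^2+\|\delta\|^2)$. Substitute this into (8). $\square$

*Proof (of Theorem 3.5).* Apply (3) to $g$, then (4) a total of $K_t$ times, and then $\gamma g\le A$:

$$\|\delta_t\|^2\le2\gamma^2L_g\,g(x^t,\hat Z^t)\le2\gamma^2L_g\,\mu^{K_t}g(z^t)\le2\gamma L_g\,\mu^{K_t}A(z^t). \tag{9}$$

With $c=\gamma L_g\eta$, Lemma A.1 now gives

$$A(z^{t+1})+\tfrac\eta2\|G_s(z^t)\|^2\le(1+c\mu^{K_t})\,A(z^t).$$

Hence $S_t=A(z^t)+\frac\eta2\sum_{i<t}\|G_s(z^i)\|^2$ satisfies $S_{t+1}\le(1+c\mu^{K_t})S_t\le\exp(c\mu^{K_t})\,S_t$. By (6),

$$\sum_{t\ge1}c\mu^{K_t}\le\sum_{t\ge1}\frac{c}{(1+ct)^2}\le\int_0^\infty\frac{c\,d\tau}{(1+c\tau)^2}=1. \tag{10}$$

Since $A\ge0$, we conclude that $\frac\eta2\sum_{t\le T}\|G_s(z^t)\|^2\le S_{T+1}\le e\,S_1\le3A(z^1)$. $\square$

## B. Proof of Proposition 3.6

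*Proof.* Only the last inequality of (9) changes. Fix $t$, write $z^t=(x,Z)$, and put $q=\sqrt\mu$ and $R=Z-f(x,Z)$.

For $\tau\in[0,1]$, the residual at $Z-\tau R$ is $(1-\tau)R+f(x,Z)-f(x,Z-\tau R)$. By contractivity,

$$g(x,Z-\tau R)\le\big(1-(1-q)\tau\big)^2g(x,Z).$$

Equality holds at $\tau=0$. Comparing right derivatives there gives $\langle\nabla_Zg(z^t),R\rangle\ge(1-q)\|R\|^2$, and so $(1-q)\|R\|\le\|\nabla_Zg(z^t)\|$.

Since $Z$ is unconstrained, the $Z$-block of $G_s$ is $\nabla_ZF+\gamma\nabla_Zg$. Using (3) for $F$ and $F\le A$,

$$\gamma^2(1-q)^2\|R\|^2\le2\|G_s(z^t)\|^2+2\|\nabla F(z^t)\|^2\le2\|G_s(z^t)\|^2+4L_FA(z^t).$$

The first two inequalities of (9) give $\|\delta_t\|^2\le\gamma^2L_g\mu^{K_t}\|R\|^2$. Now let $c=L_F\eta$. Schedule (7) and $1-\mu\le2(1-q)$ give $L_g\mu^{K_t}\le\frac{(1-q)^2}{4(1+ct)^2}$. Hence

$$\|\delta_t\|^2\le\tfrac12\|G_s(z^t)\|^2+\frac{L_F}{(1+ct)^2}A(z^t),$$

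and Lemma A.1 yields

$$A(z^{t+1})+\tfrac\eta4\|G_s(z^t)\|^2\le\Big(1+\frac{c}{2(1+ct)^2}\Big)A(z^t).$$

Define $S_t$ as in Appendix A, with $\eta/4$ in place of $\eta/2$. The integral bound in (10) gives $\frac\eta4\sum_{t\le T}\|G_s(z^t)\|^2\le S_{T+1}\le\sqrt e\,A(z^1)$. Since $4\sqrt e<7$, the claim follows. $\square$
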